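# THE WORST-CASE SIZE OF SEMIDEFINITE DUALS IN DC-CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-dimensional problems

$$\inf\{g(x)-\langle c,x\rangle:\ \ y-h(z)\notin Y_+\},\qquad x=(y,z,z'),\quad |c|\le 1,$$

where $Y_+$ is a closed semialgebraic convex cone with nonempty interior, $h$ is a semialgebraic $Y_+$-convex mapping, and $g$ is a finite, sufficiently coercive convex function with a semidefinite representation. Their known dual is exact but nonconvex. We determine the worst-case cost of replacing it by one semidefinite program in which $c$ enters affinely, the size of the program being its number of matrix entries. Let $k$ be the dimension of the family of tangent hyperplanes to the epigraph of $h$. Sampling the known dual gives gap $\varepsilon$ with size $O(\varepsilon^{-k/2})$. We prove that, for every such constraint with $k\ge1$ and every $\eta>0$, some fixed $g$ forces size at least $\varepsilon^{-k/2+\eta}$ for all small $\varepsilon$.

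*2020 Mathematics Subject Classification.* 90C26, 49N15, 90C22, 14P10.

*Key words and phrases.* Duality gap, reverse convex constraint, DC-optimization, semidefinite representation, Radon transform.

## 1. Introduction

Conjugate duality for reverse convex and DC constraints was developed by B. Lemaire [11] and by B. Lemaire and M. Volle [12]. M. Laghdir, N. Benkenza and N. Najeh [9] extended it to the problem

$$(\mathcal Q)\qquad \inf\{g_1(x)-g_2(x):\ \ h_1(x)-h_2(x)\notin Y_+\}.$$

They reduce $(\mathcal Q)$ to minimizing a linearly perturbed convex function outside the epigraph of $h_2$. The resulting dual has no gap, but it is an *infimum* of concave maximization problems. A dual feasible point therefore certifies no lower bound.

One would prefer a single concave maximization problem, such as the S-lemma provides for one quadratic constraint [15]. Such a problem, with a small gap, can be obtained by sampling the outer infimum. Our question is whether any other construction does essentially better.

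We answer it for semidefinite duals of the problems

$$(\mathcal Q_c)\qquad \alpha(c):=\inf\{g(x)-\langle c,x\rangle:\ \ y-h(z)\notin Y_+\},\qquad x=(y,z,z').$$

The spaces are finite-dimensional, the constraint is semialgebraic, $Y_+$ has nonempty interior, and $g$ is finite, coercive and semidefinite representable. The dual must work for all $|c|\le1$, with $c$ entering affinely.

To the constraint we attach an integer $k$, the dimension of the set of outer dual variables that are needed. Theorem 4.1 shows that, in the worst case over $g$, the size required for gap $\varepsilon$ grows with exponent exactly $k/2$ in $1/\varepsilon$. Thus sampling the formula of [9] has the optimal exponent for every constraint in this class. The exponent is $1/2$ for the single constraint $y<z^2$, and $(m-1)/2$ for the constraint that an $m\times m$ matrix is not positive semidefinite.

The upper bound is of a classical kind; compare S. Vavasis [19] for concave quadratic terms of fixed rank. The contribution is the lower bound. C. Scheiderer [17] found convex semialgebraic sets with no exact semidefinite representation. J. Lee, P. Raghavendra and D. Steurer [10] proved size bounds that grow with the number of variables, and these have recently been strengthened and extended [5, 8, 21]. Y. Zhao and T. Gan [20] give sharp degree bounds for sums of squares certificates in terms of the accuracy. For linear programs and finite unions of polytopes, the optimality of the disjunctive construction is studied in [4]. We know of no earlier result that determines the exponent of $1/\varepsilon$ over all semidefinite duals, or that gives a power lower bound when the nonconvexity is one-dimensional.

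Our approach has three steps. We construct a path of sums of squares along which the Gram matrix is forced to jump. We show, by repeated averaging over hyperplanes, that every small semidefinite dual implicitly computes these Gram matrices. The dual then approximates the indicator functions of all half-spaces of a $k$-dimensional cube from one linear space, whose dimension must be large. Hiding a fixed polynomial among many variables and averaging is an idea used in [10]. Reading an obstruction from the lowest Taylor terms comes from [17]; see also [20].

## 2. Notations and definitions

All spaces $X,Y,Z,Z'$ are Euclidean and identified with their duals. We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm. The adjoint of a matrix $A$ is $A^\dagger$, and the conjugate of a function $g$ is $g^*$. We put $I=[-1,1]$ and $Q=[0,1]^k$. The letter $C$ denotes positive constants that may depend on the fixed data and on the integer $q$ of Section 4, but never on $\varepsilon$ or on the dual under consideration. Standard facts on semialgebraic sets are taken from [2].

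Let $Y_+\ne Y$ be a closed convex cone and let $e\in\operatorname{int}Y_+$. The dual cone has the compact base

$$T:=\{y^*\in Y_+^*:\ \langle y^*,e\rangle=1\}.$$

A mapping $h:Z\to Y$ is $Y_+$-convex if $y^*\circ h$ is convex for every $y^*\in T$.

A *spectrahedron* is a set $\{p:\mathcal L(p)\succeq0\}$, where $\mathcal L$ is an affine mapping from an affine space into real symmetric matrices. An affine image of a spectrahedron is *semidefinite representable* (SDr). A function $g:X\to\mathbb R$ is *admissible* if its epigraph is SDr and $g(x)-2|x|$ is bounded below.

A *semidefinite dual* is a family of programs

$$\beta(c):=\sup_{\gamma,w}\{\gamma:\ \ \mathcal L_j(c,\gamma,w)\succeq0,\ \ j=1,\dots,n\},$$

where $\mathcal L_j$ is affine with values in symmetric matrices of order $r_j$. The vector $w$ may have any finite length, and linear equations may be added at no cost. The *size* of the dual is $\sum_j r_j(r_j+1)/2$, and its *order* is $\sum_j r_j$. It has *gap at most* $\varepsilon$ if

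$$\alpha(c)-\varepsilon\le\beta(c)\le\alpha(c)\qquad\text{for all } |c|\le1 .$$

The mappings $\mathcal L_j$ may depend arbitrarily on $g,h,Y_+$ and $\varepsilon$.

## 3. Primal problem and preliminary results

Assume that $Y_+$ is semialgebraic and that $h:Z\to Y$ is semialgebraic and $Y_+$-convex. We study $(\mathcal Q_c)$ for admissible functions $g$ on $X=Y\times Z\times Z'$. In this setting Theorem 4.1 of [9] reads as follows.

**Theorem 3.1** [9]. *With $y^*$ ranging over $T$ and $p^*$ over $\operatorname{dom}(y^*\circ h)^*$,*

$$\alpha(c)=\inf_{y^*,p^*}\ \max_{\lambda\ge0}\big\{\lambda(y^*\circ h)^*(p^*)-g^*\big(c+\lambda(-y^*,p^*,0)\big)\big\}.\tag{3.1}$$

By Lagrange duality, the inner maximum is the infimum of $g-\langle c,\cdot\rangle$ over the half-space $\{\pi\ge0\}$, where

$$\pi(y,z):=\langle p^*,z\rangle-\langle y^*,y\rangle-(y^*\circ h)^*(p^*).\tag{3.2}$$

Define the finite convex semialgebraic function

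$$\phi(y,z):=\max_{y^*\in T}\langle y^*,h(z)-y\rangle .$$

With $\bar e=(e,0)$ we have $\phi(p+s\bar e)=\phi(p)-s$. The feasible set is $\{\phi>0\}$, and its closure is $\{\phi\ge0\}$.

The functions (3.2) are affine minorants of $\phi$, and every affine minorant lies below one of them. Indeed, its slope in $y$ belongs to $-T$, and setting $y=h(z)$ bounds its constant term.

Let $\Omega$ be a dense open semialgebraic set on which $\phi$ is analytic. The *rank of the constraint* is

$$k:=\max_{p\in\Omega}\operatorname{rank}\nabla^2\phi(p)=\dim\nabla\phi(\Omega).$$

It is the dimension of the set of pairs $(y^*,p^*)$ that give tangents to $\phi$ at points of $\Omega$.

We shall use three known results.

**Theorem 3.2.**

1) (Yomdin–Gromov; see [14].) *A bounded semialgebraic set of dimension at most $k$, where $k\ge1$, is a finite union of images of $C^2$ mappings on $(0,1)^k$ with bounded first and second derivatives.*

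2) (Helton–Nie [7, Theorem 3.3].) *Let $E=\{P_1\ge0,\dots,P_n\ge0\}$ be compact and convex with nonempty interior, the $P_i$ being polynomials. Suppose that $\nabla^2P_i(p)$ is negative definite on $\nabla P_i(p)^\perp$ whenever $p\in\partial E$ and $P_i(p)=0$. Then $E$ is SDr.*

3) (Matrix Fejér–Riesz theorem [16].) *A positive semidefinite matrix trigonometric polynomial of degree at most $D$ equals $\Gamma(s)^\dagger\Gamma(s)$ for some $\Gamma(s)=\sum_{j=0}^D\Gamma_je^{ijs}$.*

The first lemma is the usual passage from representations to factorizations [6].

**Lemma 3.1.** *An affine function is nonnegative on a nonempty spectrahedron $\mathcal S=\{\mathcal L\succeq0\}$ if and only if it agrees on $\operatorname{aff}\mathcal S$ with $a+\operatorname{tr}(A\mathcal L)$ for some $a\ge0$ and $A\succeq0$. In particular, $\operatorname{Epi}g^*$ is SDr for every admissible $g$.*

*Proof.* Let $p_0$ be a relative interior point of $\mathcal S$. The kernel of $\mathcal L(p_0)$ is contained in that of $\mathcal L(p)$ for all $p\in\mathcal S$, hence for all $p\in\operatorname{aff}\mathcal S$. Restrict $\mathcal L$ to $\operatorname{aff}\mathcal S$ and compress it to the range of $\mathcal L(p_0)$. The inequality becomes strictly feasible, and conic duality [1] gives the representation. The converse is clear.

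It follows that the affine functions nonnegative on $\mathcal S$ form an SDr set. Apply this to a spectrahedron projecting onto $\operatorname{Epi}g$. □

**Lemma 3.2.** *Let $k\ge1$. There are an affine mapping $J:\mathbb R^k\to Y\times Z$, a number $\mu>0$ and a compact SDr set $E\subset\mathbb R^k\times\mathbb R$ such that $\psi(t):=\phi(Jt)-\mu|t|^2$ satisfies*

$$\{(t,\psi(t)):t\in Q\}\subset E\subset\operatorname{Epi}\psi .$$

*Proof.* By the definition of $k$, we can choose $J$ so that $\phi\circ J$ is analytic with positive definite Hessian on a ball. Let $P(t,s)$ be a nonzero polynomial of least degree vanishing on its graph over that ball. The polynomial $\partial_sP$ is nonzero, so by minimality it does not vanish on the whole graph. After a translation and a change of sign, $\partial_sP>0$ at the point of the graph above $t=0$.

Choose $\mu>0$ with $\nabla^2\psi(0)\succ0$. Near $(0,\psi(0))$ we have

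$$P_1(t,s):=P(t,s+\mu|t|^2)=(s-\psi(t))U(t,s),$$

with $U$ positive and analytic. Let $E$ be the intersection of $\{P_1\ge0\}$ with a small closed ball centred at this point. It is also the intersection of $\operatorname{Epi}\psi$ with that ball, so it is convex. On tangent spaces to the graph of $\psi$, the Hessian of $P_1$ is $-U\nabla^2\psi$. Hence $E$ is SDr by Theorem 3.2. A dilation of $t$, with the corresponding change of $\mu$, gives the first inclusion. □

Let $\mathcal H$ be the family of affine functions

$$\ell(t)=\frac{\langle a,t\rangle-b}{2\sqrt k},\qquad a\in\mathbb R^k,\quad |a|=1,\quad |b|\le\sqrt k .$$

They satisfy $|\ell|\le1$ on $Q$. The next width estimate is known (see [18]); we include a proof.

**Lemma 3.3.** *Let $S\ge1$ be an integer and let $\mathcal W\subset L^2(Q)$ be a subspace of dimension at most $S$. Then*

$$\sup_{\ell\in\mathcal H}\operatorname{dist}(\mathbf 1_{\ell<0},\mathcal W)^2\ge S^{-1/k}/C .$$

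*Proof.* Put $n=\lceil(3S)^{1/k}\rceil$. The span of the products $\prod_i\sin(\pi j_it_i)$, $1\le j_i\le n$, contains $S$ orthonormal functions orthogonal to $\mathcal W$ and to the constants. Let $u$ be one of them, extended by zero. Since $\|\nabla u\|_2\le Cn$, at least half of $\int|\hat u|^2$ comes from a ball $|\omega|\le Cn$.

The function $U_a(b)=\int_{\langle a,t\rangle<b}u(t)\,dt$ vanishes for $|b|>\sqrt k$. Its Fourier transform at $\lambda$ has modulus $|\hat u(\lambda a)|/|\lambda|$. Plancherel's formula and polar coordinates give

$$\int_{|a|=1}\int|U_a(b)|^2\,db\,da=C^{-1}\int_{\mathbb R^k}\frac{|\hat u(\omega)|^2}{|\omega|^{k+1}}\,d\omega\ge n^{-k-1}/C .$$

Sum over the $S$ functions $u$ and apply Bessel's inequality. The supremum in the statement is then at least $Sn^{-k-1}/C$. □

## 4. The main result

For $s=(s_0,\dots,s_5)$ and $\tau\in\mathbb R$, put

$$f_\tau(s):=\sum_{i,j=0}^5M_{ij}(\tau)s_i^2s_j^2,\qquad
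M(\tau):=\begin{pmatrix}
\tau^2&-\tau&\tau&1&-\tau&\tau\\
-\tau&1&-\frac12&-\frac12&1&1\\
\tau&-\frac12&1&-\frac12&1&1\\
1&-\frac12&-\frac12&1&1&1\\
-\tau&1&1&1&1&-1\\
\tau&1&1&1&-1&1
\end{pmatrix}.$$

We first certify these quartics by the familiar splitting of a matrix into a positive semidefinite part and a nonnegative part [13].

**Lemma 4.1.** *For each $\tau_0\in I$, the polynomial $f_\tau(s)+\frac13(\tau-\tau_0)^2s_0^4$ is a sum of squares of polynomials that are affine in $\tau$ and quadratic in $s$.*

*Proof.* Let $b_1,b_2,b_3$ be unit vectors in the plane with sum zero. Put $b_4=b_1$ if $\tau_0\ge0$, and $b_4=-b_2$ otherwise. Set

$$b_5=-b_4,\qquad b=\tfrac23(b_2-b_1),\qquad b_0=-\tau_0b_4+(\tau-\tau_0)b .$$

The products $\langle b,b_j\rangle$, $j=1,\dots,5$, are $-1,1,0,-1,1$, and $|b|^2=4/3$. Therefore $|b_0|^2=\tau^2+\frac13(\tau-\tau_0)^2$, and our polynomial equals

$$\Big|\sum_is_i^2b_i\Big|^2+2\sum_{i<j}N_{ij}s_i^2s_j^2,\qquad N_{ij}:=M_{ij}(\tau)-\langle b_i,b_j\rangle .$$

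The numbers $N_{ij}$ do not depend on $\tau$. They are clearly nonnegative for $i\ge1$. The row $(N_{01},\dots,N_{05})$ is $(0,\frac{\tau_0}2,1-\frac{\tau_0}2,0,0)$ if $\tau_0\ge0$, and $(\frac{|\tau_0|}2,0,1-\frac{|\tau_0|}2,0,0)$ otherwise. □

Fix an integer $q>12$ and put $\rho(s)=\prod_{i=0}^5(1-s_i^2)^q$. The next lemma shows that the jump of $b_4$ at $\tau_0=0$ cannot be avoided.

**Lemma 4.2.** *Let $0<|\tau|\le1$, $0<\sigma\le1$ and $d\ge1$. Let $u$ be a polynomial mapping of degree at most $d$ from $\mathbb R^6$ into a Euclidean space, with*

$$\big||u(s)|^2-\rho(s)f_\tau(s)\big|\le\sigma^2\qquad(s\in I^6).$$

*If $u_i$ is the coefficient of $s_i^2$ in $u$, then*

$$\big||u_1-u_4|^2-\mathbf 1_{\tau<0}\big|\le Cd^8\min\{1,\sigma/|\tau|\},$$

*where $C$ depends only on $q$.*

*Proof.* By Markov's inequality, a univariate vector polynomial of degree at most $d$, bounded by $m$ on $I$, has $j$-th coefficient of norm at most $d^{2j}m$. Since $|u|\le C$ on $I^6$, we get $|u_i|\le Cd^4$. This gives the bound $Cd^8$.

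Suppose that $\zeta\in[0,1]^6$ and $\langle M(\tau)\zeta,\zeta\rangle=0$. For any signs $\varsigma_i$, the polynomial

$$\lambda\longmapsto u\big(\lambda\varsigma_0\sqrt{\zeta_0},\dots,\lambda\varsigma_5\sqrt{\zeta_5}\big)\tag{4.1}$$

is bounded by $\sigma$ on $I$. Averaging its coefficient of $\lambda^2$ over the signs gives $|\sum_i\zeta_iu_i|\le d^4\sigma$. Hence each of the following vectors has norm at most $d^4\sigma$:

$$\begin{array}{lll}
u_1+u_2+u_3,&u_4+u_5&\text{for all }\tau,\\
u_0+\tau u_1,&u_0+\tau u_4&\text{if }\tau>0,\\
u_0+|\tau|u_2,&u_0+|\tau|u_5&\text{if }\tau<0 .
\end{array}$$

If $\tau>0$, then $|u_1-u_4|\le2d^4\sigma/\tau$, and the assertion follows. If $\tau<0$, then

$$|u_1-u_4+u_3|\le|u_1+u_2+u_3|+|u_5-u_2|+|u_4+u_5|\le4d^4\sigma/|\tau| .$$

It therefore remains to prove that $\big||u_3|^2-1\big|\le Cd^8\sigma$.

Write the restriction of $u$ to the $s_3$-axis as $\sum_ja_js_3^j$. Then $a_2=u_3$, $|a_0|\le\sigma$, $|a_3|\le Cd^6$ and $|a_4|\le Cd^8$. In (4.1) take $\zeta=(0,1,1,1,0,0)$, multiply the coefficient of $\lambda$ by $\varsigma_3$, and average. This gives $|a_1|\le d^2\sigma$. On the axis, $\rho f_\tau=(1-s_3^2)^qs_3^4$. Comparing coefficients of $s_3^4$ by Markov's inequality, we obtain

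$$\big||u_3|^2+2\langle a_1,a_3\rangle+2\langle a_0,a_4\rangle-1\big|\le Cd^8\sigma^2 .$$

The required estimate follows. □

Let $\mathbb B$ be the unit ball of $\mathbb R^{2q+1}$. For a unit vector $v$ and a function $A$ on $\mathbb B$, let $R_vA(s)$ be the integral of $A$ over $\mathbb B\cap\{\langle v,\xi\rangle=s\}$, divided by the volume of the unit ball of $\mathbb R^{2q}$. Thus $R_v1=(1-s^2)^q$ on $I$. By the Cauchy–Schwarz inequality, $R_v$ is bounded from $L^2(\mathbb B)$ to $L^2(I)$, uniformly in $v$. For a tuple $v$ of unit vectors, $R_v$ denotes the product of these operators, each acting in its own variable.

Averaging turns an arbitrary positive semidefinite function into an approximate square.

**Lemma 4.3.** *Let $W$ be a compact subset of a Euclidean space. Let $A\in L^2(W\times\mathbb B^n)$ take values in Hermitian positive semidefinite matrices, and let $D\ge1$ be an integer. There are an $n$-tuple $v$ of unit vectors and a rectangular matrix function $G(t,s)$, measurable in $t$ and polynomial of degree at most $6D$ in each $s_i$, such that*

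$$\|R_vA-G^\dagger G\|_{L^2(W\times I^n)}\le CD^{2n-q}\|A\|_2 .$$

*The constant depends only on $n$ and $q$.*

*Proof.* We use induction on $n$. For $n=0$ take $G=A^{1/2}$. For $n\ge1$, normalize $\|A\|_2=1$ and regard $A$ as a function of $w\in W\times\mathbb B^{n-1}$ and $\xi_1\in\mathbb B$.

Up to a constant, the Fourier transform of $R_{v_1}A(w,\cdot)$ at $\lambda$ is $\hat A(w,\lambda v_1)$. The polar Jacobian in $\mathbb R^{2q+1}$ is $|\lambda|^{2q}$, so Plancherel's formula gives

$$\int_{|v_1|=1}\|\partial_s^qR_{v_1}A\|_2^2\,dv_1=C .$$

Fix $v_1$ such that $H=R_{v_1}A$ satisfies $\|\partial_s^qH\|_2\le C$, the derivative being taken on the whole line.

The function $H(w,\cdot)$ is positive semidefinite and supported in $I$. Let $H_j(w)$ be its Fourier coefficients on $[-\pi,\pi]$. By the Cauchy–Schwarz inequality, $\sum_{j>D}|H_j(w)|$ has $L^2$ norm at most $CD^{1-q}$. Put

$$P(w,s):=\sum_{|j|\le D}H_je^{ijs}+\sum_{j>D}\Big((H_j^\dagger H_j)^{1/2}+(H_jH_j^\dagger)^{1/2}\Big).$$

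The singular value decomposition shows that the $j$-th term of the last sum dominates $H_je^{ijs}+H_j^\dagger e^{-ijs}$. Hence $P\succeq H\succeq0$ and $\|P-H\|_2\le CD^{1-q}$.

By Theorem 3.2,

$$P(w,s)=\Phi(s)^\dagger A'(w)\Phi(s),\qquad A'(w)\succeq0,$$

where $\Phi(s)$ is the block column $(e^{ijs}\mathrm{Id})_{0\le j\le D}$. Choose $A'$ as a semialgebraic function of the coefficients of $P$; it is then measurable in $w$. Its diagonal blocks add up to the mean $P_0$ of $P$. Positivity implies that every block has norm at most $|P_0|$. Thus $\|A'\|_2\le CD$.

Let $\tilde\Phi$ be the Taylor polynomial of $\Phi$ of degree $6D$. On $I$, each exponential is approximated within $2^{-D}$. Consequently

$$\|H-\tilde\Phi^\dagger A'\tilde\Phi\|_{L^2(W\times\mathbb B^{n-1}\times I)}\le CD^{1-q},$$

and the squared operator norm of $\tilde\Phi$ on $I$ is at most $CD$.

Apply the induction hypothesis to $A'$, obtaining $v'$ and $G'$. Put $v=(v_1,v')$ and $G=G'\tilde\Phi(s_1)$. Since $R_{v'}$ is bounded on $L^2$, the total error is at most

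$$CD^{1-q}+CD\cdot D^{2(n-1)-q}\cdot D\le CD^{2n-q}.\qquad\square$$

For $\ell\in\mathcal H$ and a tuple $v=(v_0,\dots,v_5)$ of unit vectors, define

$$F_{\ell,v}(t,\xi):=f_{\ell(t)}\big(\langle v_0,\xi_0\rangle,\dots,\langle v_5,\xi_5\rangle\big),\qquad(t,\xi)\in Q\times\mathbb B^6 .$$

**Proposition 4.1.** *Let $k\ge1$ and $0<\eta<k/2$. Choose $q>12$ so that $\theta:=(k+4)/(2q-24)$ satisfies $20k\theta\le\eta$. Let $\varepsilon$ be sufficiently small. Suppose that real positive semidefinite matrices $A(t,\xi)$ and $B(\ell,v)$, of order $r\le\varepsilon^{-k/2}$, satisfy*

$$\big|\operatorname{tr}\big(A(t,\xi)B(\ell,v)\big)-F_{\ell,v}(t,\xi)\big|\le\varepsilon\tag{4.2}$$

*for all $t,\xi,\ell,v$. Then the span of the matrices $B(\ell,v)$ has dimension $S\ge\varepsilon^{-k/2+\eta}$. If $k=1$, then also $r\ge\varepsilon^{-1/2+\eta}$.*

*Proof.* *Step 1: normalization.* The functions $F_{\ell,v}$ are uniformly bounded and uniformly Lipschitz. Replacing $(t,\xi)$ by a nearby point of a finite net, we may assume that $A$ is measurable with finitely many values and that (4.2) holds with $2\varepsilon$.

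We rescale in the spirit of [3]. Compress all matrices to the sum of the ranges of the values of $A$. Let $\bar A$ maximize the determinant on the convex hull of these values. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$. The traces in (4.2) are unchanged, and $S$ does not increase. Now $\bar A=\mathrm{Id}$, and its optimality gives $\operatorname{tr}A\le r$. Since the identity is a convex combination of values of $A$, we also have $\operatorname{tr}B\le C$.

*Step 2: averaging.* Put $D=\lceil\varepsilon^{-\theta}\rceil$. Lemma 4.3, with $n=6$ and $W=Q$, gives $v$ and $G$ such that

$$\|R_vA-G^\dagger G\|_2\le CD^{12-q}r\le C\varepsilon^2 .$$

Keep this $v$ fixed. For $t$ outside a set $Q_0$ of measure at most $C\varepsilon^2$, the norm of this difference in $L^2(I^6)$ is at most $\varepsilon$.

For $t\notin Q_0$ and $\ell\in\mathcal H$, put $u(s)=G(t,s)B(\ell,v)^{1/2}$. Since $R_vF_{\ell,v}=\rho f_{\ell(t)}$, we have

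$$\big\||u|^2-\rho f_{\ell(t)}\big\|_{L^2(I^6)}\le C\varepsilon .$$

A polynomial of degree at most $m$ in each of six variables satisfies $\|\cdot\|_\infty\le(m+1)^6\|\cdot\|_2$ on $I^6$, as its Legendre expansion shows. Lemma 4.2 therefore applies, whenever $\ell(t)\ne0$, with $d=36D$ and $\sigma=CD^3\sqrt\varepsilon\le1$.

Let $G_i(t)$ be the coefficient of $s_i^2$ in $G$. Define the bounded positive semidefinite function

$$\Delta:=(G_1-G_4)^\dagger(G_1-G_4)\ \text{ on }Q\setminus Q_0,\qquad\Delta:=0\ \text{ on }Q_0 .$$

It does not depend on $\ell$. By Lemma 4.2, the functions $w_\ell(t):=\operatorname{tr}(\Delta(t)B(\ell,v))$ satisfy

$$|w_\ell-\mathbf 1_{\ell<0}|\le CD^8\min\{1,\sigma/|\ell|\}\qquad\text{a.e. on }Q\setminus Q_0 .\tag{4.3}$$

*Step 3: the dimension.* The set $\{t\in Q:|\ell(t)|\le a\}$ has measure at most $Ca$. Thus (4.3) gives

$$\|w_\ell-\mathbf 1_{\ell<0}\|_2^2\le CD^{16}\sigma+C\varepsilon^2\le CD^{19}\sqrt\varepsilon .$$

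The functions $w_\ell$ span a space of dimension at most $S$. Lemma 3.3 yields

$$S\ge D^{-19k}\varepsilon^{-k/2}/C\ge\varepsilon^{-k/2+\eta}$$

for small $\varepsilon$.

*Step 4: the order when $k=1$.* For $0\le b\le1$, let $w_b$ and $B_b$ correspond to $\ell(t)=(t-b)/2$. By (4.3),

$$\|w_b-\mathbf 1_{[0,b)}\|_1\le\delta:=CD^{11}\sqrt\varepsilon\log(1/\varepsilon),$$

and $\delta\to0$ as $\varepsilon\to0$. Put $\Sigma_b=\int_b^1\Delta+\delta\int_0^1\Delta$. These matrices decrease with $b$ and have a common range, on which we compute determinants. For $b\ge7\delta$,

$$\operatorname{tr}(\Sigma_bB_b)\le3\delta,\qquad\operatorname{tr}(\Sigma_{b-7\delta}B_b)\ge6\delta .$$

So all eigenvalues of $\Sigma_b^{-1/2}\Sigma_{b-7\delta}\Sigma_b^{-1/2}$ are at least $1$, and one is at least $2$. Iterating,

$$2^{\lfloor1/(7\delta)\rfloor}\le\frac{\det\Sigma_0}{\det\Sigma_1}\le(1+1/\delta)^r .$$

This implies $r\ge\varepsilon^{-1/2+\eta}$ for small $\varepsilon$. □

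We next place the polynomials $F_{\ell,v}$ in an optimization problem whose nonconvexity involves only $k$ variables. Let $\mathcal V$ be the space of polynomials of degree at most $2$ in $t$ and at most $4$ in $\xi$, with any inner product. Let $\mathcal M$ consist of the linear forms $L$ on $\mathcal V$ such that

- $L(1)=1$, $\ L(t):=(L(t_1),\dots,L(t_k))\in Q$, and $|L|\le R$;
- $L(u^2)\ge0$ whenever $u$ has degree at most $1$ in $t$ and at most $2$ in $\xi$;
- $L\big((1-|\xi_0|^4)a(t)^2\big)\ge0$ for every affine function $a$.

We take $R$ large enough that $\mathcal M$ contains the evaluations at all points of $Q\times\mathbb B^6$. The set $\mathcal M$ is a compact spectrahedron. Put $V(L):=L(|t|^2)-|L(t)|^2$.

**Lemma 4.4.** *For $L\in\mathcal M$ we have $V(L)\ge0$ and $L(F_{\ell,v})\ge-V(L)/3$.*

*Proof.* Put $m=L(t)$, so that $V(L)=L(|t-m|^2)\ge0$. Lemma 4.1 with $\tau_0=\ell(m)$ gives the first inequality in

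$$-3L(F_{\ell,v})\le L\big(\langle\nabla\ell,t-m\rangle^2\langle v_0,\xi_0\rangle^4\big)\le L\big(|t-m|^2|\xi_0|^4\big)\le V(L).$$

For the second, note that $|\nabla\ell\otimes v_0\otimes v_0|\le1$. The difference of the two polynomials is therefore a sum of squares of linear forms in $(t-m)\otimes\xi_0\otimes\xi_0$. The third inequality follows from the last condition defining $\mathcal M$. □

The main theorem can now be proved.

**Theorem 4.1.** *Let $Y_+\ne Y$ be a closed semialgebraic convex cone with nonempty interior. Let $h:Z\to Y$ be semialgebraic and $Y_+$-convex, and let $k$ be the rank of the constraint.*

1) *For every $Z'$, every admissible $g$ and every $0<\varepsilon<1$, the family $(\mathcal Q_c)$ has a semidefinite dual of gap at most $\varepsilon$ and size at most $C\varepsilon^{-k/2}$. It is obtained by sampling the infimum in (3.1). If $k=0$, there is a semidefinite dual with no gap.*

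2) *Let $k\ge1$ and $\eta>0$. There are a space $Z'$ and an admissible $g$ such that, for all sufficiently small $\varepsilon$, every semidefinite dual of gap at most $\varepsilon$ has size at least $\varepsilon^{-k/2+\eta}$. If $k=1$, its order is also at least $\varepsilon^{-1/2+\eta}$.*

*Proof.* 1) By admissibility, there is an open ball containing, for every $|c|\le1$, all feasible points of value at most $\alpha(c)+1$. Let $O$ be its projection on $Y\times Z$. Let $\mathcal T$ be the set of affine functions tangent to $\phi$ at points of $\Omega\cap O$. It is bounded and semialgebraic. Since a tangent is determined by its slope, $\dim\mathcal T\le k$. Moreover, $\phi=\sup\mathcal T$ on $O$.

Suppose that $k\ge1$ and parametrize $\mathcal T$ by Theorem 3.2. The parametrizations extend to the closed cube, and their values remain affine minorants of $\phi$. Evaluate them on the grid of mesh $1/\nu$. By multilinear interpolation, every element of $\mathcal T$ lies within $C\nu^{-2}$ of a convex combination of grid values. We thus obtain a set $\mathcal T_\nu$ of at most $C\nu^k$ functions of the form (3.2), with

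$$\max_{\pi\in\mathcal T_\nu}\pi\ge\phi-C\nu^{-2}\qquad\text{on }O .$$

Let $\alpha_\nu$ be the right-hand side of (3.1) with the infimum restricted to $\mathcal T_\nu$. Then $\alpha\le\alpha_\nu$. A feasible point of our ball enters one of the half-spaces $\{\pi\ge0\}$ when $y$ is replaced by $y-C\nu^{-2}e$. Since $g$ is Lipschitz on bounded sets, $\alpha_\nu\le\alpha+C\nu^{-2}$. Choose $\nu\le C\varepsilon^{-1/2}$ so that $\alpha_\nu\le\alpha+\varepsilon$.

For each sampled pair $(y^*,p^*)$, introduce its own multiplier $\lambda\ge0$ and impose

$$\Big(c+\lambda(-y^*,p^*,0),\ \ \lambda(y^*\circ h)^*(p^*)-\gamma-\varepsilon\Big)\in\operatorname{Epi}g^* .$$

By Lemma 3.1, this is a semidefinite dual of size at most $C\nu^k$. Its value is $\alpha_\nu-\varepsilon$. If $k=0$, the set $\mathcal T$ is finite; use all of it and take $\varepsilon=0$.

2) We may assume $\eta<k/2$. Choose $q$ as in Proposition 4.1 for $\eta/2$, and put $Z'=\mathcal V^*$. With $J,\mu,E$ from Lemma 3.2, define the compact SDr set

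$$\mathcal K:=\Big\{\big(Jm+(s+\mu L(|t|^2))\bar e,\ L\big):\ \ L\in\mathcal M,\ \ m=L(t),\ \ (m,s)\in E\Big\}\subset X .$$

Since $s\ge\psi(m)$, every $(p,L)\in\mathcal K$ satisfies

$$\phi(p)\le-\mu V(L).\tag{4.4}$$

For $(t,\xi)\in Q\times\mathbb B^6$, take for $L$ the evaluation at $(t,\xi)$ and take $s=\psi(t)$. This gives a point $x(t,\xi)\in\mathcal K$ at which $\phi=0$. It belongs to the closure of the feasible set.

Let $\Lambda$ bound both $\mu V$ on $\mathcal M$ and the Lipschitz constant of $\phi$ on the unit neighbourhood of $\mathcal K$. The function

$$g:=(\Lambda+2)\operatorname{dist}(\cdot,\mathcal K)$$

is admissible. Fix $0<\kappa\le3\mu$ so small that all the linear forms

$$\langle c_{\ell,v},(p,L)\rangle:=-\kappa L(F_{\ell,v})$$

have norm at most $1$.

We claim that $\alpha(c_{\ell,v})=0$. Let $x=(p,L)$ be feasible, and let $(p',L')$ be a nearest point of $\mathcal K$, at distance $d$. If $d\le1$, then (4.4) and $\phi(p)>0$ give $\mu V(L')\le\Lambda d$. If $d>1$, the same inequality holds by the choice of $\Lambda$. Lemma 4.4 now gives

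$$g(x)-\langle c_{\ell,v},x\rangle\ge(\Lambda+2)d+\kappa L'(F_{\ell,v})-d\ge(\Lambda+1)d-\mu V(L')\ge0 .$$

At $x(t,0)$ the objective vanishes. This proves the claim.

Consider any semidefinite dual of gap at most $\varepsilon$. Adjoin the scalar block $1$ and a block expressing $|c|\le1$, and call the resulting block diagonal mapping $\mathcal L$. The size and the order increase by constants. By weak duality, the affine function

$$(c,\gamma,w)\longmapsto-\langle c,x(t,\xi)\rangle-\gamma$$

is nonnegative on $\{\mathcal L\succeq0\}$. By Lemma 3.1, it equals $\operatorname{tr}(A(t,\xi)\mathcal L)$ there, with $A(t,\xi)\succeq0$.

For each $(\ell,v)$, the claim provides a dual feasible point $(c_{\ell,v},\gamma,w)$ with $-2\varepsilon\le\gamma\le0$. Let $B(\ell,v)$ be the value of $\kappa^{-1}\mathcal L$ at this point. Then (4.2) holds with $\varepsilon'=2\varepsilon/\kappa$ in place of $\varepsilon$. The span of the matrices $B(\ell,v)$ has dimension at most the size of $\mathcal L$.

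If the order of $\mathcal L$ exceeds $(\varepsilon')^{-k/2}$, both conclusions are immediate for small $\varepsilon$. Otherwise Proposition 4.1 bounds the size from below by $(\varepsilon')^{-k/2+\eta/2}-C$, and it does the same for the order when $k=1$. This exceeds $\varepsilon^{-k/2+\eta}$ for small $\varepsilon$. □

**Remark 4.1.** 1) The lower bound concerns the worst case over $g$. Particular objectives may have exact duals, as in the S-lemma. Our function $g$ does not depend on $\varepsilon$, but $\dim Z'$ grows as $\eta\to0$. We do not know whether $\eta=0$ can be reached.

2) If duals are measured by their order and $k\ge2$, the theorem only places the worst-case exponent between $k/4$ and $k/2$.

3) The theorem concerns programs in which $c$ enters affinely. It gives no bound for algorithms that select subproblems after seeing $c$.

We first specialize to the vector reverse convex constraint $y\notin Y_+$, that is, $Z=\{0\}$ and $h=0$.

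**Corollary 4.1.** *For the constraint $y\notin Y_+$, Theorem 4.1 holds with $k=\dim\operatorname{ext}T$. In particular, the worst-case exponent of the size is $(m-2)/2$ for the Lorentz cone in $\mathbb R^m$, $m\ge2$, and $(m-1)/2$ for the cone of real positive semidefinite matrices of order $m$.*

*Proof.* Here $\phi$ is the support function of $-T$. Its gradients at points of differentiability are exactly the exposed points of $-T$. The subdifferential is continuous at such points, so $-\nabla\phi(\Omega)$ is dense in the set of exposed points of $T$. By Straszewicz's theorem it is dense in $\operatorname{ext}T$. Semialgebraic sets with the same closure have the same dimension. In the two examples, $\operatorname{ext}T$ is a sphere of dimension $m-2$ and a real projective space of dimension $m-1$. □

For exact duality the semialgebraic assumption can be dropped.

**Corollary 4.2.** *Let $Y_+\ne Y$ be any closed convex cone with nonempty interior in a Euclidean space. The problems with constraint $y\notin Y_+$ have a semidefinite dual with no gap, for every $Z'$ and every admissible $g$, if and only if $Y_+$ is polyhedral.*

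*Proof.* A polyhedral cone has $k=0$, so Theorem 4.1 applies. Conversely, take $Z'=\{0\}$ and $g(y)=|y|^2/2$. Then

$$2\alpha(c)+|c|^2=\operatorname{dist}(c,Y\setminus Y_+)^2 .$$

An exact semidefinite dual makes this function semialgebraic on the unit ball, so $Y_+$ is semialgebraic. Theorem 4.1 forces $k=0$, and Corollary 4.1 shows that $T$ is a polytope. □

Finally, we turn to the simplest nonpolyhedral scalar constraint covered by [12].

**Corollary 4.3.** *For the constraint $y<z^2$ in two real variables, the worst-case exponent is $1/2$, for both size and order.*

*Moreover, for every $\eta>0$ there are a compact spectrahedron $\mathcal M$ and linear forms $y,z$ with the following property. For all small $\varepsilon$, if a projection of a spectrahedron of order $r$ contains*

$$\operatorname{conv}\{L\in\mathcal M:\ y(L)\le z(L)^2\}$$

*and lies within distance $\varepsilon$ of it, then $r\ge\varepsilon^{-1/2+\eta}$.*

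*Proof.* The function $\phi(y,z)=z^2-y$ has Hessian of rank $1$, which gives the first assertion.

For the second, assume $\eta<1/2$. Take the set $\mathcal M$ above, with $k=1$ and $q$ chosen for $\eta/2$, and put $y(L)=L(t^2)$ and $z(L)=L(t)$. The convex hull contains all evaluations on $Q\times\mathbb B^6$. By Lemma 4.4, $L(F_{\ell,v})+C\varepsilon\ge0$ on the approximating set. Lemma 3.1 then gives (4.2) with error $C\varepsilon$ and matrices of order $r+1$. Apply Proposition 4.1 as in the proof of Theorem 4.1. □
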